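\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Optimal Hoeffding Inequality for\\ Bundle-Valued Statistics on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel transport turns bounded bundle-valued observations into i.i.d.\ vectors in a ball of radius $B$ of one fiber. Das and Sn\'a\v{s}el bounded by $2\exp(-t^2/8n)$ the probability that the mean of $n$ such vectors lies at distance at least $Bt/n$ from its expectation. We find the exact worst-case value of this probability. For $n$ above an absolute constant and every integer $t\ge\frac74\sqrt n$, it equals
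\[
\max_{0\le p\le1}\PP\bigl(|\mathrm{Bin}(n,p)-np|\ge t/2\bigr),
\]
whatever the rank of the bundle. Thus a law on two antipodal points is extremal, from the central limit range up to the diameter of the ball. At non-integer levels the formula holds within a factor $1+o(1)$, uniformly, and a planar example shows that this factor cannot be dropped. We also prove, for every $n$, an explicit exponential bound with the best possible exponent. The results determine the smallest distribution-free confidence radius to within $B/n$ and carry over to the bias--variance decomposition under holonomy.
\end{abstract}

\section{Introduction}

Suppose that buoys scattered over an ocean report the local surface current. Each reading is an arrow in the tangent plane at its own buoy, so two readings cannot be added until they have been moved to a common place. Once they have been moved and averaged, one wants an error bar for the average. Often the only reliable prior information is an upper bound on the speed of the current.

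The general form of this problem involves a section $s$ of a vector bundle over a manifold, observed at i.i.d.\ points $X_1,\dots,X_n$. Parallel transport carries each $s(X_i)$ to a vector $Y_i$ in a reference fiber without changing its length. For sections of length at most $B$, Das and Sn\'a\v{s}el \cite[Theorem~1]{DS} showed that the average $\bar Y_n$ and its expectation $m^\star$ satisfy
\begin{equation}\label{eq:DS}
\PP\bigl(\|\bar Y_n-m^\star\|\ge\varepsilon\bigr)\le2\exp\Bigl(-\frac{n\varepsilon^2}{8B^2}\Bigr).
\end{equation}

We ask for the smallest function of $n$ and $\varepsilon/B$ that can stand on the right of \eqref{eq:DS}. This is an extremal problem over all laws on a ball, in all dimensions. It cannot be reduced to the real line by projection, because the norm collects fluctuations from every direction. Indeed, at some levels planar laws beat all two-point laws. We show that at integer values of $n\varepsilon/B$ beyond $\frac74\sqrt n$, and for large $n$, no law in any dimension does so.

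\paragraph{Contributions.}
\begin{itemize}
\item We prove that the optimal form of \eqref{eq:DS} is a maximal binomial tail, with constant one (Theorem~\ref{thm:main}).
\item For all $n$ and $\varepsilon$ we give an explicit bound with the optimal exponent. In particular, the $8$ in \eqref{eq:DS} can be replaced by $2$ without knowledge of $m^\star$ (Theorem~\ref{thm:exp}).
\item We derive confidence radii that are optimal to within $B/n$, and a sharper bias--variance bound under holonomy (Corollaries~\ref{cor:radius} and~\ref{cor:hol}).
\item We show that the bound is attained on every bundle, and that neither a lower threshold on the level nor integrality can be omitted (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Scope and reading guide.}
The geometric reduction to one fiber is that of \cite{DS}. What is new here is probabilistic, and applies to any i.i.d.\ vectors in a Euclidean ball. Section~\ref{sec:results} states the results and sketches the argument. Section~\ref{sec:hol} treats holonomy and lower bounds. Complete proofs are in the appendix.

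\section{Related Work}

For real variables, Hoeffding's inequality \cite{Hoeffding} loses a polynomial factor, which Talagrand \cite{Talagrand} recovered. Bentkus \cite{Bentkus} obtained bounds by a constant multiple of a log-linearly interpolated binomial tail, and we use the same interpolation at an intermediate step. Sharp results for symmetric real summands appear in \cite{BD,DJS}.

For vectors, the standard tool is the $\cosh$ supermartingale of Pinelis \cite{Pinelis}. It requires a bound on the \emph{centered} summands, which is the source of the factor $8$ in \eqref{eq:DS}. The bounded differences inequality \cite{McDiarmid} avoids this loss, but shifts the level by $B/\sqrt n$. Its refinement by Rio \cite{Rio} involves the same rate function as our Theorem~\ref{thm:exp}, namely the optimal function in Pinsker's inequality \cite{FHT}. Reduction of dimension through convexity in the squared norm, as in our Lemma~\ref{lem:step}, is a familiar device; see \cite{KS,PinelisT}. Such arguments compare generalized moments, and lose at least a constant factor when converted into tail bounds.

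Gaussian approximation is another route. See \cite{AM} for scalar confidence bounds, \cite{FK} for moderate deviations, and \cite{NSSU,Zhilova} for recent Berry--Esseen bounds over balls and ellipsoids. These estimates carry remainder terms and do not identify an extremal law at finite $n$. The Gaussian limit of our problem was studied by Bock, Diaconis, Huffer and Perlman \cite{BDHP} and by Sz\'ekely and Bakirov \cite{SB}; Lemma~\ref{lem:gauss} is a simple case of their results, proved by their method. Finally, isolating a binomial variable inside a sum is in the spirit of the Bernoulli-part method for local limit theorems \cite{McDonald}.

\section{Method}

Let $E\to M$ be a real vector bundle of rank $k\ge1$ over a Riemannian manifold of positive dimension, with a bundle metric and a metric connection. Fix $x_0\in M$, a probability measure $\mu$ on $M$, and a measurable section $s$. A \emph{transport rule} chooses a curve from each $x\in\operatorname{supp}\mu$ to $x_0$, and so defines isometries $P_{x\to x_0}:E_x\to E_{x_0}$.

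\begin{assumption}[Measurable transport]\label{ass:geo}
The map $x\mapsto P_{x\to x_0}$ is measurable.
\end{assumption}

\begin{assumption}[Uniform boundedness]\label{ass:bdd}
For some $B>0$, $\|s(x)\|\le B$ on $\operatorname{supp}\mu$.
\end{assumption}

Assumption~\ref{ass:geo} holds for minimizing geodesics in both settings of \cite{DS}, namely Cartan--Hadamard manifolds and normal balls about $x_0$. For i.i.d.\ $X_i\sim\mu$, put
\[
Y_i=P_{X_i\to x_0}s(X_i),\qquad \bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad m^\star=\E Y_1 .
\]
The $Y_i$ are i.i.d.\ in $E_{x_0}\cong\mathbb R^k$ and satisfy $\|Y_i\|\le B$.

\paragraph{The binomial benchmark.}
Let $K_p$ be binomial with parameters $n$ and $p$. For $t>0$ define
\[
T_n(t)=\max_{0\le p\le1}\PP\bigl(|K_p-np|\ge t/2\bigr).
\]
The maximum exists by upper semicontinuity. Write $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, with value $+\infty$ for $q\notin[0,1]$, and set
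\[
I(\alpha)=\min_{0<p\le1-\alpha}\kl(p+\alpha,p),\qquad0<\alpha<1.
\]
Pinsker's inequality gives $I(\alpha)\ge2\alpha^2$.

\section{Main concentration results}\label{sec:results}

\begin{theorem}[Optimal Hoeffding inequality for transported means]\label{thm:main}
There are an absolute constant $n_0$ and an absolute sequence $\omega_n\to0$ with the following properties. Let Assumptions~\ref{ass:geo} and~\ref{ass:bdd} hold, and let $n\ge n_0$ and $t\ge\frac74\sqrt n$.
\begin{enumerate}
\item[(i)] If $t$ is an integer, then
\begin{equation}\label{eq:main}
\PP\Bigl(\|\bar Y_n-m^\star\|\ge\frac{Bt}n\Bigr)\le T_n(t).
\end{equation}
\item[(ii)] For real $t$, the same holds with $(1+\omega_n)T_n(t)$ on the right.
\end{enumerate}
\end{theorem}

Equality holds in \eqref{eq:main} for a law on two antipodal vectors of length $B$. Both sides vanish when $t\ge2n$. Hence \eqref{eq:main} also holds for \emph{every} $n\ge1$ at all integers $t\ge C\sqrt n$, with $C=2\sqrt{n_0}$. The next bound has no threshold and no unspecified constant.

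\begin{theorem}[Explicit bound with the optimal exponent]\label{thm:exp}
Under Assumptions~\ref{ass:geo} and~\ref{ass:bdd}, for all $n\ge1$ and $0<\varepsilon<2B$,
\[
\PP\bigl(\|\bar Y_n-m^\star\|\ge\varepsilon\bigr)\le2\exp\Bigl(-nI\Bigl(\frac\varepsilon{2B}\Bigr)\Bigr)\le2\exp\Bigl(-\frac{n\varepsilon^2}{2B^2}\Bigr).
\]
\end{theorem}

Cram\'er's theorem for two-point laws shows that $I$ cannot be increased at any point. Inverting Theorem~\ref{thm:main} gives confidence balls. Here and below $g,g_1,g_2,\dots$ are independent standard normal variables.

\begin{corollary}[Optimal confidence radii]\label{cor:radius}
Let $t_n(\delta)$ be the least positive integer with $T_n(t_n(\delta))\le\delta$. For $n$ above an absolute constant and every $0<\delta\le0.08$,
\[
\|\bar Y_n-m^\star\|<Bt_n(\delta)/n\qquad\text{with probability at least }1-\delta .
\]
No radius smaller than $B(t_n(\delta)-1)/n$ is valid for all $(\mu,s)$. For fixed $\delta$, the ratio $t_n(\delta)/\sqrt n$ tends to the solution $z$ of $\PP(|g|\ge z)=\delta$.
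\end{corollary}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
A stability version of Theorem~\ref{thm:exp} shows that a law competing with the benchmark must form two tight clusters near antipodal points. Let $\eta$ measure their spread. The number of samples in one cluster is binomial, and a monotone coupling bounds the effect of the spread by a variable independent of this count. The spread adds noise, both along the axis and across it. It also pulls the cluster means towards each other, because the ball is round. The second effect is the larger one, by a relative margin of order at least $\eta$, while the errors caused by the spread are $o(\eta)$. This is why the result is exact. A second margin lets us move the binomial parameter to a value at which both tails begin at lattice points. Levels close to the diameter need a separate argument.
\end{proof}

\subsection{Using the bounds in practice}

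The probability that $K_p$ lies in a fixed interval is unimodal in $p$. By this and the symmetry $p\leftrightarrow1-p$, the maximum defining $T_n(t)$, for $t<2n$, is attained at $p=(j-t/2)/n$ for an integer $j\in[t/2,n]$. So $T_n(t)$ is a maximum of at most $n$ two-sided binomial tails. When a guarantee is needed at a specified small $n$, Theorem~\ref{thm:exp} gives the radius $B\sqrt{2\log(2/\delta)/n}$, half of the one that follows from \eqref{eq:DS}.

\section{Holonomy ambiguity and bias--variance decomposition}\label{sec:hol}

Let $P$ and $\widetilde P$ be measurable transport rules. As in \cite{DS}, their discrepancy on the section is
\[
\Delta(P,\widetilde P;s)=\sup_{x\in\operatorname{supp}\mu}\|(P_{x\to x_0}-\widetilde P_{x\to x_0})s(x)\|.
\]
Superscripts will indicate the rule used to form a mean.

\begin{corollary}[Transported mean under a change of rule]\label{cor:hol}
Under Assumption~\ref{ass:bdd}, for $n\ge n_0$ and every integer $t\ge\frac74\sqrt n$,
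\[
\PP\Bigl(\|\bar Y_n^{(P)}-m^{(\widetilde P)}\|\ge\frac{Bt}n+\Delta(P,\widetilde P;s)\Bigr)\le T_n(t).
\]
For all $n\ge1$ and $t>0$, the left side is at most $2e^{-t^2/2n}$.
\end{corollary}

\begin{proof}
Jensen's inequality gives $\|m^{(P)}-m^{(\widetilde P)}\|\le\Delta(P,\widetilde P;s)$. Apply the triangle inequality and Theorems~\ref{thm:main} and~\ref{thm:exp}.
\end{proof}

This replaces the Hoeffding term in \cite[Theorem~3]{DS} by the optimal one.

\subsection{Lower bounds}

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] On every bundle, and for all $n$ and $t$, some pair $(\mu,s)$ gives equality in \eqref{eq:main}.
\item[(ii)] If $k\ge2$, Theorem~\ref{thm:main} is false with $\frac65$ in place of $\frac74$.
\item[(iii)] If $k\ge2$ and $z\ge\frac74$, then for all large $n$ inequality \eqref{eq:main} fails for some $(\mu,s)$ at some non-integer $t\in[z\sqrt n,z\sqrt n+3]$.
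\end{enumerate}
\end{proposition}

All three statements apply, for instance, to tangent fields on an arbitrarily small cap of the sphere $S^2$.

\section{Comparison with Related Works}

Table~\ref{tab:comp} lists bounds that use only $\|Y_i\|\le B$. For each of the first three rows, the ratio of the bound to $T_n(t)$ is unbounded over the range of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\caption{Bounds at level $Bt/n$, with $z=t/\sqrt n$. The last column is the limit as $n\to\infty$ of the $95\%$ confidence radius, in units of $B/\sqrt n$.}\label{tab:comp}
\begin{tabular}{lllc}
\toprule
Result & Tail bound & Range & Radius\\
\midrule
Das--Sn\'a\v{s}el \cite{DS} & $2e^{-z^2/8}$ & all $n$, $t$ & $5.43$\\
Bounded differences \cite{McDiarmid} & $e^{-(z-1)^2/2}$ & $z\ge1$ & $3.45$\\
Theorem~\ref{thm:exp} & $2e^{-nI(t/2n)}\le2e^{-z^2/2}$ & $t<2n$ & $2.72$\\
Theorem~\ref{thm:main} & $T_n(t)$, attained & $n\ge n_0$, $z\ge\frac74$, $t\in\mathbb N$ & $1.96$\\
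\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the range of Theorem~\ref{thm:main}(i), the worst-case tail of a transported mean is exactly that of a biased coin. The rank of the bundle and the unknown position of the mean inside the ball cost nothing beyond this.

\paragraph{Limitations and outlook.}
The constant $n_0$ comes from a compactness argument and is not computed. We do not determine the best constant in place of $\frac74$; it is at least $\frac65$. The exact optimum at non-integer levels remains open, as does the case of observations that are independent but not identically distributed.

\appendix

\paragraph{Appendix Roadmap.}
Appendix~\ref{app:prelim} fixes notation and proves auxiliary estimates for small sums, binomial tails and Gaussian quadratic forms. Appendix~\ref{app:main} proves Theorem~\ref{thm:exp} and then Theorem~\ref{thm:main}. Appendix~\ref{app:sharp} proves Corollary~\ref{cor:radius} and Proposition~\ref{prop:sharp}.

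\section{Preliminaries}\label{app:prelim}

\subsection{Notation conventions}

After division by $2B$, the $Y_i$ are i.i.d.\ copies of a vector $Y$ with $\|Y\|\le\frac12$. Put
\[
m=\E Y,\quad S=\sum_{i=1}^n(Y_i-m),\quad r=\frac t2,\quad\alpha=\frac rn,\quad z=\frac t{\sqrt n},\quad T=T_n(t).
\]
Then $z^2=4\alpha r=4n\alpha^2$, and the event in \eqref{eq:main} is $\{\|S\|\ge r\}$. If $\alpha\ge1$, this event requires $\|m\|=\frac12$, which forces $Y=m$ almost surely. Its probability is then zero, so we assume $\alpha<1$.

Most arguments run along a sequence with $n\to\infty$, in which $t$, the law of $Y$ and the dimension all vary, and
\begin{equation}\label{eq:limits}
z\to z_\infty\in[\tfrac74,\infty],\qquad\alpha\to\alpha_\infty\in[0,1].
\end{equation}
Asymptotic notation refers to this sequence, and inequalities are meant for all large $n$. Positive constants $c,C$ may depend on limits of the sequence and on parameters declared fixed, but not on $n$.

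\subsection{Concentration tools and prior results}

Besides the classical limit theorems and exponential bounds for binomial variables, we use the following facts.

\begin{enumerate}
\item[(T1)] \cite[Theorem~3.4]{Pinelis} If $\zeta_i$ are independent centered vectors in a Hilbert space with $\|\zeta_i\|\le b$ and $\sum\E\|\zeta_i\|^2\le V$, then
\[
\PP\Bigl(\max_j\Bigl\|\sum_{i\le j}\zeta_i\Bigr\|\ge a\Bigr)\le2\exp\Bigl(-\frac V{b^2}\,h\Bigl(\frac{ab}V\Bigr)\Bigr),\qquad h(u)=(1+u)\log(1+u)-u.
\]
\item[(T2)] \cite{Yamazato} Self-decomposable laws, and in particular sums of independent gamma variables, are unimodal.
\item[(T3)] Let $G$ be centered Gaussian with covariance $4\Cov Y$, whose trace is at most $1$. For $0<y<y'$,
\[
\PP(4\|S\|^2/n\ge y')\le\PP(\|G\|^2>y)+C(y,y')\,n^{-1/2}.
\]
This is Lindeberg's replacement argument for the function $\chi(\|\cdot\|^2)$, where $\chi$ rises smoothly from $0$ to $1$ on $[y,y']$. Its third derivative, and the third moments of $\|Y-m\|$ and $\|G\|$, are bounded independently of the dimension.
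\end{enumerate}

\begin{lemma}[Sums with small variance]\label{lem:noise}
Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $\|\zeta_i\|\le2$ and $\sum\E\|\zeta_i\|^2\le nv$, where $n\to\infty$ and $v\to0$. For fixed $a_0,L>0$, uniformly in $a_0\sqrt n\le a\le n$,
\[
\PP\Bigl(\max_j\Bigl\|\sum_{i\le j}\zeta_i\Bigr\|\ge a\Bigr)\le Cv^2e^{-La^2/n}.
\]
\end{lemma}

\begin{proof}
Assume $v>0$ and put $u=2a/(nv)$. Since $h(u)\ge\frac u2\log(1+u)$, (T1) gives the bound $2(1+u)^{-a/4}$. By concavity of the logarithm, $(1+u)^{a/8}\ge(1+2/v)^{a^2/8n}\ge e^{La^2/n}$. By Bernoulli's inequality, $(1+u)^{a/8}\ge(au/16)^2\ge a_0^4/(64v^2)$. Multiply the two estimates.
\end{proof}

\subsection{Binomial tails}

Write $F_p(j)=\PP(K_p\ge j)$ and $f_p(j)=\PP(K_p=j)$. Both sequences are log-concave on $\mathbb Z$. For $1\le j\le n$ and $0<p<1$,
\begin{align}
\frac{F_p(j)}{f_p(j)}&=\sum_{l\ge0}\prod_{0\le i<l}w_i,\qquad w_i=\frac{(n-j-i)_+\,p}{(j+i+1)(1-p)},\label{eq:series}\\
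G_j(p)&:=\frac1n\,\partial_p\log F_p(j)=\frac j{np}\,\frac{f_p(j)}{F_p(j)}.\label{eq:G}
\end{align}
The $w_i$ decrease in $i$ and increase in $p$, so $G_j$ is decreasing. Put
\[
\ell(\lambda)=\max_{0\le p\le1}\bigl\{\log(1-p+pe^\lambda)-\lambda p\bigr\}.
\]
The choice $p=\frac12$ and Hoeffding's lemma give $\log\cosh(\lambda/2)\le\ell(\lambda)\le\lambda^2/8$.

\begin{lemma}[The extremal coin]\label{lem:saddle}
Let $0<\alpha<1$, let $p_*$ attain $I(\alpha)$, and put $q_*=p_*+\alpha$. Then $q_*<1$, and $\lambda_*=\log\frac{q_*(1-p_*)}{p_*(1-q_*)}$ satisfies
\begin{equation}\label{eq:stationary}
q_*(1-e^{-\lambda_*})=p_*\lambda_*,\qquad(1-q_*)(e^{\lambda_*}-1)=(1-p_*)\lambda_* .
\end{equation}
Moreover, $\lambda_*\alpha-\ell(\lambda_*)=I(\alpha)<\kl(p_*-\alpha,p_*)$.
\end{lemma}

\begin{proof}
The function $\kl(p+\alpha,p)$ tends to $+\infty$ as $p\downarrow0$. With $q=p+\alpha$, its derivative is $\log\frac{q(1-p)}{p(1-q)}-\frac\alpha{p(1-p)}$, which tends to $+\infty$ as $q\uparrow1$. So $p_*$ is interior and $\lambda_*=\alpha/(p_*(1-p_*))$, which gives \eqref{eq:stationary}. By the second identity there, $p_*$ is a critical point of the concave function maximized in $\ell(\lambda_*)$. Hence
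\[
\lambda_*\alpha-\ell(\lambda_*)=\lambda_*q_*-\log(1-p_*+p_*e^{\lambda_*})=\kl(q_*,p_*).
\]
Next, $\kl(p_*-\alpha,p_*)=\kl(1-p_*+\alpha,1-p_*)\ge I(\alpha)$. The formula
\[
\kl(p\pm\alpha,p)=\int_0^\alpha\frac{(\alpha-u)\,du}{(p\pm u)(1-p\mp u)}
\]
shows that equality would force $p_*=\frac12$. But $\frac12$ is not critical, since $\log\frac{1+2\alpha}{1-2\alpha}>4\alpha$.
\end{proof}

\begin{definition}\label{def:bal}
Along a sequence satisfying \eqref{eq:limits}, parameters $p$ are \emph{balanced} in either of two cases:
\begin{enumerate}
\item[(I)] $\alpha_\infty=0$ and $p\to\frac12$;
\item[(II)] $0<\alpha_\infty<1$ and $p\to p_*$, where $p_*$ attains $I(\alpha_\infty)$.
\end{enumerate}
For balanced $p$, write $np+r=j_0+\theta$ with $j_0\in\mathbb Z$ and $0\le\theta<1$, and put
\[
\lambda=\log\frac{F_p(j_0)}{F_p(j_0+1)},\qquad p_0=p-\frac\theta n,\qquad p_1=p+\frac{1-\theta}n .
\]
\end{definition}

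Thus $np_0+r=j_0$ and $np_1+r=j_0+1$.

\begin{lemma}[Slope and alignment]\label{lem:align}
Let $p$ be balanced. In case (I), $1-o(1)\le\lambda/(4\alpha)\le1+z_\infty^{-2}+o(1)$. In case (II), $\lambda\to\lambda_*$. In both cases $\lambda\asymp\alpha$, and
\begin{equation}\label{eq:align}
F_p(j_0)^{1-\theta}F_p(j_0+1)^\theta\le e^{C\theta(1-\theta)\alpha/n}\,U_+,\qquad U_+:=(1-\theta)F_{p_0}(j_0)+\theta F_{p_1}(j_0+1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The slope.} The series \eqref{eq:series} at $j=j_0$ equals $1/(1-e^{-\lambda})$, and its $l$th term is at most $w_0^l$. In case (II), each $w_i$ tends to $e^{-\lambda_*}$, and dominated convergence applies. In case (I), $\log w_i=-(4+o(1))(r+i)/n$ uniformly for $i=O(1/\alpha)$. Substituting $l=v/(4\alpha)$, dominated convergence gives
\[
\frac{4\alpha}{1-e^{-\lambda}}\to\int_0^\infty\exp\Bigl(-v-\frac{v^2}{2z_\infty^2}\Bigr)dv\in\Bigl[\frac1{1+z_\infty^{-2}},1\Bigr].
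\]
The inclusion is the usual pair of bounds on Mills' ratio.

\emph{Step 2: Alignment.} Since each $G_j$ decreases,
\[
F_p(j_0)\le F_{p_0}(j_0)e^{\theta G_{j_0}(p_0)},\qquad F_p(j_0+1)\le F_{p_1}(j_0+1)e^{-(1-\theta)G_{j_0+1}(p_1)}.
\]
By the arithmetic--geometric mean inequality, it suffices to prove $G_{j_0}(p_0)-G_{j_0+1}(p_1)\le C\alpha/n$. With $a=np_0\asymp n$,
\[
\frac1{G_{j_0}(p_0)}=\frac a{a+r}\sum_{l=0}^n\ \prod_{0\le i<l}\frac a{a+r+i+1}\Bigl(1-\frac{r+i}{n-a}\Bigr)_+ .
\]
Replacing $a$ by $a+1$ gives $1/G_{j_0+1}(p_1)$. This replacement does not increase the last factor, and it multiplies $a/(a+r+i+1)$ by at most $1+C(r+i)/n^2$. So the $l$th term, including the prefactor, is multiplied by at most $1+C(n+rl+l^2)/n^2$.

The ratio of consecutive terms is at most $e^{-c\alpha}$. Under weights proportional to the terms, $l$ is therefore stochastically dominated by a geometric variable with that ratio. Its first two moments are at most $C/\alpha$ and $C/\alpha^2$. Since $r/\alpha=n$ and $\alpha^{-2}\le Cn$, we obtain $G_{j_0}(p_0)\le(1+C/n)G_{j_0+1}(p_1)$. Finally, $G_{j_0}(p_0)\le C\alpha$ by \eqref{eq:G} and Step~1 applied to $p_0$.
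\end{proof}

\subsection{Gaussian quadratic forms}

\begin{lemma}[cf.\ \cite{BDHP,SB}]\label{lem:gauss}
Let $y>3$ and $0<\delta\le\frac12$. If finitely many weights $a_i\in[0,1-\delta]$ satisfy $\sum a_i\le1$, then
\[
\PP\Bigl(\sum a_ig_i^2>y\Bigr)\le\PP\bigl((1-\delta)g_1^2+\delta g_2^2>y\bigr)<\PP(g^2>y).
\]
\end{lemma}

\begin{proof}
Adding small weights, we may assume $\sum a_i=1$. Let $Q=\sum a_ig_i^2$. For positive weights, a comparison of Laplace transforms gives
\[
(\partial_{a_i}-\partial_{a_j})\PP(Q>y)=-2(a_i-a_j)f'(y).
\]
Here $f$ is the density of $Q+a_i\chi+a_j\chi'$, where $\chi,\chi'$ are independent $\chi^2_2$ variables, independent of $Q$. This is a sum of independent gamma variables, with means $b_l$ and scales $c_l$, and $\sum b_l\le3$. Size-biasing gives
\[
uf(u)=\sum_lb_l\int_0^\infty f(u-c_lv)e^{-v}\,dv\le3\max f.
\]
So every maximizer of $f$ is at most $3$, and (T2) yields $f'(y)\le0$. The tail probability is therefore Schur-convex on the simplex. This proves the first inequality, because $(1-\delta,\delta,0,\dots)$ majorizes $(a_i)$. With two weights, $f$ is a convolution of two scaled $\chi^2_3$ densities and is log-concave. Then $f'(y)<0$, which proves the strict inequality.
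\end{proof}

\section{Main Theoretical Framework}\label{app:main}

\subsection{The exponential bound and its stability}

The quantity
\[
\eta_*=\min_{\|e\|=1}\E\bigl(\tfrac14-\inner eY^2\bigr)
\]
vanishes exactly when $Y$ is supported by two antipodal points of the boundary sphere.

\begin{lemma}[One step]\label{lem:step}
For every vector $v$ and every $\lambda>0$,
\begin{equation}\label{eq:step}
\E\cosh(\lambda\|v+Y-m\|)\le e^{\ell(\lambda)}\cosh(\lambda\|v\|).
\end{equation}
For $\lambda\le\lambda_1$, with $c=c(\lambda_1)>0$,
\begin{equation}\label{eq:stable}
\PP(\|S\|\ge r)\le4\exp\bigl(-\lambda r+n\ell(\lambda)-cn\lambda^2\eta_*\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $v-m=ae$ with $a\ge0$ and $\|e\|=1$. For $|u|\le\frac12$ put $\phi(u)=\cosh\bigl(\lambda\sqrt{a^2+\frac14+2au}\bigr)$. The left side of \eqref{eq:step} is at most $\E\phi(\inner eY)$, and $\phi$ is convex by its power series. Let $\tau\in\{\pm\frac12\}$ have mean $\inner em$. Comparing $\phi$ with its chord gives
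\begin{equation}\label{eq:chordphi}
\E\phi(\inner eY)\le\E\phi(\tau)-\tfrac12\eta_*\min\phi''.
\end{equation}
Now $\phi(\tau)=\cosh\lambda(a+\tau)=\cosh\lambda(\inner ev+\tau-\E\tau)$, and $\E e^{\pm\lambda(\tau-\E\tau)}\le e^{\ell(\lambda)}$. This proves \eqref{eq:step}.

Let $\Psi(v)=1+\cosh(\lambda\|v\|)$ and $\lambda\le\lambda_1$. We claim that
\begin{equation}\label{eq:Psi}
\E\Psi(v+Y-m)\le e^{\ell(\lambda)-c\lambda^2\eta_*}\Psi(v).
\end{equation}
The second derivative of $w\mapsto\cosh\sqrt w$ at $w=y^2$ equals $(y\cosh y-\sinh y)/(4y^3)$, which is at least $c\cosh y/(1+y^2)$. Also $|a-\|v\||\le\frac12$. If $\lambda a\ge1$, it follows that $\min\phi''\ge c\lambda^2\Psi(v)$, and \eqref{eq:chordphi} gives \eqref{eq:Psi}. If $\lambda a<1$, then $\Psi(v)\le C$, and \eqref{eq:step} bounds the left side of \eqref{eq:Psi} by $e^{\ell(\lambda)}\Psi(v)-(e^{\ell(\lambda)}-1)$. As $e^{\ell(\lambda)}-1\ge\lambda^2/8$, the claim holds again. Iterating \eqref{eq:Psi} and applying Markov's inequality proves \eqref{eq:stable}.
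\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Iterating \eqref{eq:step} gives $\PP(\|S\|\ge r)\le2e^{-n(\lambda\alpha-\ell(\lambda))}$, where $\alpha=\varepsilon/2B$. Take $\lambda=\lambda_*$ from Lemma~\ref{lem:saddle}.
\end{proof}

\subsection{Reduction to two clusters}

Given a unit vector $e$ and a $\{0,1\}$-valued function $\xi$ of $Y$, put
\[
p=\E\xi,\qquad D=\tfrac12-(2\xi-1)\inner eY,\qquad\eta=\E D(1-D),\qquad Z=Y-(\xi-\tfrac12)e.
\]
Let $\perp$ denote the component orthogonal to $e$. Then $0\le D\le1$ and
\begin{equation}\label{eq:round}
\inner eZ=-(2\xi-1)D,\qquad\|Y^\perp\|^2\le D(1-D),\qquad\|Z\|^2\le D.
\end{equation}
With $K=\sum_i\xi_i$, which is binomial, we have
\begin{equation}\label{eq:decomp}
S=(K-np)e+R,\qquad R=\sum_{i=1}^n(Z_i-\E Z).
\end{equation}

\begin{lemma}[Structure of competing laws]\label{lem:cluster}
Suppose that \eqref{eq:limits} holds with $\alpha_\infty<1$ and that $\PP(\|S\|\ge r)\ge T$. Then $T\ge e^{-Cz^2}$. Along a subsequence, $e$ and $\xi$ can be chosen so that $p$ is balanced and
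\[
D\le\tfrac12+o(1)\ \text{uniformly},\qquad\eta\to0,\qquad\E[Y^\perp\mid\xi]=m^\perp .
\]
For this choice and every fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:Rsmall}
\PP(\|R\|\ge\beta r)\le C\eta^2T.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $\eta_*\to0$.} There are three regimes. In each, the stated lower bound on $T$ implies $T\ge e^{-Cz^2}$.

If $z_\infty<\infty$, the fair coin gives $\liminf T\ge\PP(g^2>z_\infty^2)$. Suppose that $\|4\Cov Y\|_{\mathrm{op}}\le1-\delta$ infinitely often, for some $\delta\in(0,\frac12]$. Apply (T3) and Lemma~\ref{lem:gauss} with $3<y<y'<z_\infty^2$, and let $y\uparrow z_\infty^2$. Along that subsequence, $\limsup\PP(\|S\|\ge r)<\PP(g^2>z_\infty^2)$, a contradiction. Hence $\eta_*\le\frac14-\|\Cov Y\|_{\mathrm{op}}\to0$.

If $z_\infty=\infty$ and $\alpha_\infty=0$, moderate deviations for the fair coin give $T\ge e^{-(1+o(1))z^2/2}$. With $\lambda=4\alpha$, \eqref{eq:stable} gives $T\le4e^{-z^2/2-cz^2\eta_*}$. Hence $\eta_*\to0$.

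If $\alpha_\infty>0$, Cram\'er's theorem gives $T\ge e^{-n(I(\alpha_\infty)+o(1))}$. Now use \eqref{eq:stable} with the value $\lambda_*$ belonging to $\alpha_\infty$.

\emph{Step 2: Locating $p$.} Let $e_0$ attain $\eta_*$ and let $\xi=\mathbf 1\{\inner{e_0}Y>0\}$. For the pair $(e_0,\xi)$ we have $D\le\frac12$ and $\E D\le2\eta_*$. By \eqref{eq:round} and Lemma~\ref{lem:noise} with $L$ large, $\PP(\|R\|\ge\beta r)=o(T)$. So \eqref{eq:decomp} implies, for every fixed $\beta$,
\[
\PP\bigl(|K-np|\ge(1-\beta)r\bigr)\ge(1-o(1))T.
\]
Pass to a subsequence with $p\to p_\infty$, compare with the lower bounds of Step~1, and let $\beta\downarrow0$. In the first regime (T3) forces $p_\infty=\frac12$. In the second, Bernstein's inequality forces the same. In the third, Chernoff's bound and lower semicontinuity of $\kl$ give $\min_\pm\kl(p_\infty\pm\alpha_\infty,p_\infty)\le I(\alpha_\infty)$. Replacing $(e_0,\xi)$ by $(-e_0,1-\xi)$ if necessary, $p$ is balanced.

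\emph{Step 3: Adjusting the axis.} Let $w=\E[Y\mid\xi=1]-\E[Y\mid\xi=0]$. Since $p$ stays away from $0$ and $1$, \eqref{eq:round} gives $\|w-e_0\|\le C\sqrt{\eta_*}$. Keep $\xi$ and take $e=w/\|w\|$. This changes $D$ by $o(1)$ uniformly, and $w^\perp=0$ means that $\E[Y^\perp\mid\xi]=m^\perp$. For the new pair, $\eta\le\E D\le3\eta$ and $\eta\to0$. Lemma~\ref{lem:noise} then gives \eqref{eq:Rsmall}.
\end{proof}

\subsection{Comparison of one tail}

Keep the choice made in Lemma~\ref{lem:cluster} and the notation of Definition~\ref{def:bal}. For fixed $\beta\in(0,\frac12)$, let
\[
\mathcal E_\pm=\{\|S\|\ge r,\ \|R\|<\beta r,\ \pm(K-np)>0\}.
\]
On $\mathcal E_\pm$ we have $\pm(K-np)>(1-\beta)r$. By \eqref{eq:Rsmall},
\begin{equation}\label{eq:split}
\PP(\|S\|\ge r)\le\PP(\mathcal E_+)+\PP(\mathcal E_-)+o(\eta)T.
\end{equation}
The margin in the comparison will be
\[
\Theta=\alpha^2\theta(1-\theta)+\min\{1,z^2\eta\}\ \ge\ \eta .
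\]

\begin{lemma}[Upper tail]\label{lem:tail}
For every sufficiently small fixed $\beta$,
\begin{align}
\PP(\mathcal E_+)&\le(1-c\Theta)\,F_p(j_0)^{1-\theta}F_p(j_0+1)^\theta+o(\eta)T,\label{eq:tail1}\\
\PP(\mathcal E_+)&\le(1-c\Theta)\,U_++o(\eta)T.\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Separating the count from the noise.} Let $Y_i^+$ and $Y_i^-$, $1\le i\le n$, have the laws of $Y$ given $\xi=1$ and given $\xi=0$. Take them independent of each other and of $K$, and let $D_i^\pm$ be the corresponding values of $D$. For $0\le j\le n$ put
\begin{align*}
A(j)&=-\sum_{i\le j}D_i^++\sum_{i>j}D_i^-+np\,\E D^+-n(1-p)\,\E D^-,\\
N(j)&=\sum_{i\le j}(Y_i^+-m)^\perp+\sum_{i>j}(Y_i^--m)^\perp .
\end{align*}
By exchangeability, $(K,R)$ has the same law as $(K,A(K)e+N(K))$, and we use this representation. The sequence $A(j)$ is nonincreasing, and all summands of $N(j)$ are centered. Define
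\[
j_1=\lceil np+(1-\beta)r\rceil,\qquad\rho=\max_{j_1\le j\le\min\{n,\,np+2r\}}\|N(j)\|,
\]
\[
H=\frac{\min\{\rho,r\}^2}r,\qquad W=A(j_1)+H.
\]
The variable $W$ is independent of $K$.

On $\mathcal E_+$ we have $K\ge j_1$, $\|N(K)\|<r$ and $\inner eS>0$. Therefore
\[
K-np+A(j_1)\ge\inner eS\ge\sqrt{r^2-\|N(K)\|^2}\ge r-\|N(K)\|^2/r.
\]
If $K\le np+2r$, this gives $K\ge np+r-W$. If $K>np+2r$, the same conclusion holds unless $A(j_1)<-r$. Now $\E A(j_1)=-(j_1-np)(\E D^++\E D^-)=o(r)$, and the variance of $A(j_1)$ is at most $Cn\eta$. By Lemma~\ref{lem:noise}, the exception has probability $O(\eta^2)T$. Thus
\begin{equation}\label{eq:indep}
\PP(\mathcal E_+)\le\PP(K\ge np+r-W)+o(\eta)T.
\end{equation}

Fix a small $\gamma>0$ and put $\kappa=(1+\gamma)\lambda$, $\nu=(1+\gamma)\kappa$ and $\nu'=(1+1/\gamma)\kappa$. All three are of order $\alpha$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
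\frac1\kappa\log\E e^{\kappa W}\le\frac1\nu\log\E e^{\nu A(j_1)}+\frac1{\nu'}\log\E e^{\nu'H}.
\end{equation}

\emph{Step 2: Noise across the axis.} The vector $N(j)$ is the sum of a forward and a backward partial sum, each with total variance at most $Cn\eta$. Doob's inequality gives $\E\rho^2\le Cn\eta$. In case (I) we have $j_1\sim np$, so \eqref{eq:round} gives $\E\|N(j_1)\|^2\le(1+o(1))n\eta$. The maximum of $\|N(j)-N(j_1)\|^2$ over the window defining $\rho$ has expectation $O(r\eta)=o(n\eta)$. Hence $\E\rho^2\le(1+o(1))n\eta$ in case (I).

Choose a fixed $L$ with $\nu'/r\le L/n$, and fix $a_0\in(0,\frac12)$. On $\{\rho\le a_0\sqrt n\}$ we have $e^{\nu'H}-1\le e^{La_0^2}\nu'\rho^2/r$. Lemma~\ref{lem:noise}, applied to the two partial sums, gives $\PP(\rho\ge a)\le C\eta^2e^{-2La^2/n}$ for $a_0\sqrt n\le a\le r$. Integrating, $\E[e^{\nu'H};\rho>a_0\sqrt n]=O(\eta^2)$. Since $a_0$ is arbitrary and $1/\nu'\asymp n/r$,
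\begin{equation}\label{eq:across}
\frac1{\nu'}\log\E e^{\nu'H}\le\frac{\E\rho^2+o(n\eta)}r.
\end{equation}

\emph{Step 3: Drift and noise along the axis.} Put $q_1=j_1/n$. The inequality $\log u\le u-1$ gives
\[
\frac1n\log\E e^{\nu A(j_1)}\le\E\phi_+(D^+)+\E\phi_-(D^-),
\]
where
\[
\phi_+(u)=q_1(e^{-\nu u}-1)+p\nu u,\qquad\phi_-(u)=(1-q_1)(e^{\nu u}-1)-(1-p)\nu u.
\]
We claim that, for small $\beta$ and $\gamma$,
\begin{equation}\label{eq:mgf}
\E e^{\kappa W}\le e^{-cz^2\eta}.
\end{equation}

In case (II), first evaluate $\phi_\pm$ at the parameters $(p,q_1,\nu)=(p_*,q_*,\lambda_*)$. Both functions are strictly convex and, by \eqref{eq:stationary}, vanish at $0$ and $1$. They are therefore negative at $\frac35$. By continuity, $\phi_\pm(\frac35)\le-c$ for the actual parameters when $\beta,\gamma$ are small and $n$ is large. Convexity gives $\phi_\pm(u)\le-cu$ on $[0,\frac35]$. So the first term on the right of \eqref{eq:holder} is at most $-cn\eta$. The second is $O(\eta)$ by \eqref{eq:across}, and \eqref{eq:mgf} follows.

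In case (I), $\nu\to0$ and $\E D^++\E D^-=(2+o(1))\E D$. Taylor's formula gives
\[
\frac1\nu\log\E e^{\nu A(j_1)}\le-(2+o(1))(1-\beta)r\,\E D+(1+o(1))\frac{\nu n}2\,\E D^2 .
\]
Let $y=z_\infty^{-2}\le\frac{16}{49}$. By Lemma~\ref{lem:align}, $\nu n/2\le2r(1+\gamma)^2(1+y+o(1))$. Also $n/r=4r/z^2$. Together with Step~2, this yields
\[
\frac1\kappa\log\E e^{\kappa W}\le-2r\,\E\Bigl[D\bigl\{1-\beta-(1+\gamma)^2(1+y)D-2y(1-D)-o(1)\bigr\}\Bigr].
\]
For $0\le u\le\frac12$,
\[
1-(1+y)u-2y(1-u)\ge\frac{1-3y}2\ge\frac1{98}.
\]
Since $D\le\frac12+o(1)$, the expression in braces exceeds a positive constant when $\beta$ and $\gamma$ are small. As $\kappa r\asymp z^2$, this proves \eqref{eq:mgf}.

\emph{Step 4: Using the lattice.} Let $J=\lceil np+r-W\rceil-j_0$, an integer with $J\ge\theta-W$. Independence and log-concavity of $F_p$ give
\[
\PP(K\ge np+r-W)=\E F_p(j_0+J)\le F_p(j_0)\,\E e^{-\lambda J}.
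\]
Let $\Lambda$ be the affine function that agrees with the concave function $u\mapsto u^{\lambda/\kappa}$ at $u=e^{-\kappa}$ and $u=1$. Outside the open interval between these points, $\Lambda$ is the larger of the two functions. The number $e^{-\kappa J}$ never lies in that interval. Since $\Lambda$ is increasing, \eqref{eq:mgf} gives
\[
\E e^{-\lambda J}\le\Lambda\bigl(\E e^{-\kappa J}\bigr)\le\Lambda\bigl(e^{-\kappa\theta}e^{-cz^2\eta}\bigr).
\]
The slope of $\Lambda$ is at least $\lambda/\kappa=1/(1+\gamma)$, and $\kappa$ is bounded. So the right side is at most $\Lambda(e^{-\kappa\theta})-c\min\{1,z^2\eta\}$. The second derivative of $u^{\lambda/\kappa}$ is at most $-c$ on $(0,1]$, whence
\[
\Lambda(e^{-\kappa\theta})\le e^{-\lambda\theta}-c(1-e^{-\kappa\theta})(e^{-\kappa\theta}-e^{-\kappa})\le e^{-\lambda\theta}-c\alpha^2\theta(1-\theta).
\]
Thus $\E e^{-\lambda J}\le(1-c\Theta)e^{-\lambda\theta}$, and \eqref{eq:indep} gives \eqref{eq:tail1}. Since $\alpha/n=\alpha^2/r$, the exponential factor in \eqref{eq:align} is $1+o(\Theta)$. This gives \eqref{eq:tail2}.
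\end{proof}

\subsection{Levels close to the diameter}

\begin{lemma}\label{lem:far}
There is an absolute $\zeta_0>0$ such that $\PP(\|S\|\ge r)\le T$ for all $n\ge1$ and all real $t$ with $1-\zeta_0\le\alpha<1$.
\end{lemma}

\begin{proof}
Put $\zeta=1-\alpha$, which we take sufficiently small throughout. The choice $p=\zeta$ shows that $T\ge\zeta^n$. We may therefore assume $\PP(\|S\|\ge r)\ge\zeta^n$, and then $\|m\|\ge\frac12-\zeta$.

\emph{Step 1: A scalar event.} Let $e=-m/\|m\|$ and $U=\frac12+\inner eY\in[0,1]$. Then $u:=\E U\le\zeta$, $m^\perp=0$ and $\|Y^\perp\|^2\le U(1-U)$. Put $\bar U=\frac1n\sum U_i$ and $w=\frac1n\sum U_i(1-U_i)\le\frac14$. Jensen's inequality gives $\|S/n\|^2\le(\bar U-u)^2+w$. Since $\bar U-u\ge-\zeta$, the event $\|S\|\ge r$ implies $\bar U-u\ge\sqrt{\alpha^2-w}\ge\alpha-\frac34w$. That is,
\begin{equation}\label{eq:V}
\sum_iV_i\ge nu+r,\qquad V=U+\tfrac34U(1-U).
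\end{equation}
Note that $V\le2U$ and $1-V\ge(1-U)/4$, and that \eqref{eq:V} implies $\sum(1-V_i)\le n\zeta$.

\emph{Step 2: Two classes.} Let $p=\PP(U>3\zeta)\le\frac13$ and $u_1=\E[U;U>3\zeta]\le\min\{p,\zeta\}$. By convexity and inspection of the endpoints,
\begin{equation}\label{eq:convexend}
(1-2\zeta)e^{-(1-v)/8\zeta}+2\zeta\le v\qquad(3\zeta\le v\le1).
\end{equation}
In particular $e^{-(1-v)/\zeta}\le v$ on this interval. Since \eqref{eq:V} implies $\sum(1-U_i)\le4n\zeta$, Markov's inequality gives
\[
\zeta^n\le\bigl(e^4\,\E e^{-(1-U)/\zeta}\bigr)^n\le\bigl(e^4(u_1+e^{3-1/\zeta})\bigr)^n.
\]
Hence $u_1\ge\zeta/60$.

Let $K$ count the indices with $U_i>3\zeta$. As in Lemma~\ref{lem:tail}, represent the sample as $U_1^+,\dots,U_K^+,U_{K+1}^-,\dots,U_n^-$, where the $U_i^\pm$ have the two conditional laws and are independent of each other and of $K$. In the lower class $V\le\frac12$, so \eqref{eq:V} implies $K\ge j_1:=\lceil n(1-2\zeta)\rceil$. It then also implies $K\ge J:=\lceil r+nu+A-A'\rceil$, where
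\[
A=\frac14\sum_{i\le j_1}(1-U_i^+),\qquad A'=2\sum_{i>j_1}U_i^-\le12n\zeta^2 .
\]
As $J$ is independent of $K$, we have $\PP(\|S\|\ge r)\le\E F_p(J)$.

\emph{Step 3: Comparison with $T$.} If $J>n$, then $F_p(J)=0$. Otherwise $\hat p=(J-r)/n$ lies in $[\zeta/120,\zeta]$, and $F_{\hat p}(J)\le T$ by the definition of $T$. Since $J\ge n(1-\zeta)$, \eqref{eq:series} and \eqref{eq:G} show that $1/(2\zeta)\le G_J\le120/\zeta$ on that interval. Also $G_J(v)\le1/v$ for all $v$. Integrate $G_J$ from $\hat p$ to $u_1$ and then from $u_1$ to $p$. Using $n(\hat p-u_1)\ge n(u-u_1)+A-A'$, we get
\[
F_p(J)\le T\Bigl(\frac p{u_1}\Bigr)^n\exp\Bigl(-\frac{n(u-u_1)+A}{2\zeta}+\frac{120A'}\zeta\Bigr).
\]
The variables $A$ and $A'$ are independent. Put $b=\E e^{-(1-U^+)/8\zeta}\le1$. By \eqref{eq:convexend},
\[
\E e^{-A/2\zeta}=b^{j_1}\le b^{(1-2\zeta)n}\le\bigl((1-2\zeta)b+2\zeta\bigr)^n\le(\E U^+)^n=(u_1/p)^n.
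\]
Since $U^-\le3\zeta$ and $u-u_1=(1-p)\E U^-\ge\frac23\E U^-$, there is an absolute $C$ with
\[
\E e^{120A'/\zeta}\le\bigl(1+C\,\E U^-/\zeta\bigr)^{2n\zeta}\le e^{3Cn(u-u_1)}\le e^{n(u-u_1)/2\zeta}.
\]
The last three displays give $\E F_p(J)\le T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} Suppose the assertion fails. Then there is a sequence with $n\to\infty$, integers $t\ge\frac74\sqrt n$, and $\PP(\|S\|\ge r)>T$. Pass to a subsequence satisfying \eqref{eq:limits}. Lemma~\ref{lem:far} shows that $\alpha_\infty<1$, so Lemmas~\ref{lem:cluster} and~\ref{lem:tail} apply. Put
\[
U_-=(1-\theta)\,\PP(K_{p_0}\le j_0-t)+\theta\,\PP(K_{p_1}\le j_0+1-t).
\]
For $i=0,1$ we have $np_i+r=j_0+i$ and $np_i-r=j_0+i-t$. Hence $U_++U_-\le T$. We claim that
\begin{equation}\label{eq:lower}
\PP(\mathcal E_-)\le(1-c\Theta)U_-+o(\Theta)T.
\end{equation}

In case (I), apply \eqref{eq:tail2} to the pair $(-e,1-\xi)$, whose parameter $1-p$ is also balanced. Because $t$ is an integer, $n(1-p)+r\equiv-\theta\pmod 1$. So $\Theta$ is unchanged, and the aligned parameters are $1-p_0$ and $1-p_1$, with weights $1-\theta$ and $\theta$. This is \eqref{eq:lower}.

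In case (II), Chernoff's bound and the strict inequality in Lemma~\ref{lem:saddle} show that, for small $\beta$,
\begin{equation}\label{eq:pi}
\pi:=\max_{p_0\le v\le p_1}\PP\bigl(K_v\le np-(1-\beta)r\bigr)\le e^{-cn}T.
\end{equation}
For every $j$, both $\E|A(j)|$ and $\E\|N(j)\|^2$ are at most $Cn\eta$. Hence $\PP(\|R\|\ge\frac12\mid K)\le Cn\eta$, and
\[
\PP\bigl(\mathcal E_-,\ \|R\|\ge\tfrac12\bigr)\le Cn\eta\pi=o(\eta)T.
\]
Let $i=0$ if $\theta\le\frac12$ and $i=1$ otherwise. On $\mathcal E_-\cap\{\|R\|<\frac12\}$ we have $K<np-r+\frac12$, and so $K\le j:=j_0+i-t$. For $v\in[p_0,p_1]$,
\[
|\partial_v\PP(K_v\le j)|=\frac{n-j}{1-v}f_v(j)\le Cn\pi .
\]
Since $n|p-p_i|=\min\{\theta,1-\theta\}$, it follows that
\[
\PP(K\le j)\le\PP(K_{p_i}\le j)+C\theta(1-\theta)\pi\le U_-+C\theta(1-\theta)\pi .
\]
Here $\theta(1-\theta)\le C\Theta$ and $U_-\le\pi=o(T)$, so \eqref{eq:lower} holds in this case too.

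Combining \eqref{eq:split}, \eqref{eq:tail2} and \eqref{eq:lower}, we obtain for large $n$
\[
\PP(\|S\|\ge r)\le\bigl(1-c\Theta+o(\Theta)\bigr)T\le T,
\]
a contradiction.

\emph{Part (ii).} If the assertion fails, then $\PP(\|S\|\ge r)>(1+\delta)T$ along a sequence with $n\to\infty$, for some fixed $\delta>0$. Lemmas~\ref{lem:cluster}--\ref{lem:far} and \eqref{eq:pi} did not use integrality, so we may pass to a subsequence as before. In case (I), $\lambda\to0$, and \eqref{eq:tail1} gives
\[
\PP(\mathcal E_+)\le e^\lambda F_p(j_0+1)+o(T)\le\PP(K\ge np+r)+o(T).
\]
By symmetry, $\PP(\mathcal E_-)\le\PP(K\le np-r)+o(T)$. In case (II), $\PP(\mathcal E_+)\le U_++o(T)\le T+o(T)$ and $\PP(\mathcal E_-)\le\pi=o(T)$. In both cases \eqref{eq:split} gives $\PP(\|S\|\ge r)\le(1+o(1))T$, a contradiction. \qed

\section{Confidence Radii and Sharpness}\label{app:sharp}

By (T3) in dimension one and the central limit theorem for the fair coin,
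\begin{equation}\label{eq:Tlimit}
T_n(t)\to\PP(|g|\ge z)\qquad\text{whenever }t/\sqrt n\to z\in(0,\infty).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Every finitely supported law on the ball of radius $B$ in $E_{x_0}$ is the law of a transported observation. To see this, put the atoms of $\mu$ at distinct points of a normal ball, and define $s$ there by transporting the prescribed vectors outward. It therefore suffices to describe laws of $Y$. In this proof we take $B=1$.

(i) Let $Y=e$ with probability $p$ and $Y=-e$ otherwise, where $\|e\|=1$ and $p$ attains $T_n(t)$. Then $n\|\bar Y_n-m^\star\|$ has the law of $2|K_p-np|$.

(ii) Let $Y$ be uniform on $\{\pm e_1,\pm e_2\}$, with $e_1,e_2$ orthonormal, and let $t=\lceil\frac65\sqrt n\rceil$. By the central limit theorem, the left side of \eqref{eq:main} tends to $e^{-36/25}>0.236$. By \eqref{eq:Tlimit}, the right side tends to $\PP(|g|\ge\frac65)<0.231$.

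(iii) Let $\Phi$ be the standard normal distribution function. We use the classical expansion \cite[Chapter~VII]{Uspensky}
\[
\PP(K_p\le j)=\Phi(u)+\frac{(1-2p)(1-u^2)\Phi'(u)}{6\sigma}+O(1/n),\qquad u=\frac{j+\frac12-np}\sigma,\quad\sigma^2=np(1-p),
\]
which is uniform in $j\in\mathbb Z$ and $p\in[\frac14,\frac34]$. Consider a block of $l$ consecutive integers whose midpoint is within $1$ of $np$. The terms of order $n^{-1/2}$ at its two ends cancel. So $K_p$ falls outside the block with probability $\PP(|g|\ge l/2\sigma)+O(1/n)$.

Choose an integer $l\in[z\sqrt n,z\sqrt n+2]$ with $n-l$ odd, and let $t=\sqrt{l^2+1}$. The interval $(np-t/2,np+t/2)$ contains such a block. Using (T3) to discard $p\notin[\frac14,\frac34]$, we obtain
\[
T_n(t)\le\PP(|g|\ge l/\sqrt n)+O(1/n).
\]
Now let $Y=\pm e_2$ with probability $1/(2n)$ each, and let $Y=\pm e_1$ with equal probabilities otherwise. Write $\sum Y_i=(S_1,S_2)$, and let $N$ count the samples equal to $\pm e_2$. If $N$ is even, the sum has norm at least $t$ whenever $|S_1|\ge l+1$, which excludes $l$ possible values of $S_1$. If $N$ is odd, then $|S_2|\ge1$, so $|S_1|\ge l$ suffices, which excludes only $l-1$ values. Apply the block estimate to $n-N$ fair trials. Since $\E N=1$ and $\PP(N\text{ odd})\ge c$,
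\[
\PP\Bigl(\Bigl\|\sum Y_i\Bigr\|\ge t\Bigr)\ge\PP(|g|\ge l/\sqrt n)+\frac{c(z)}{\sqrt n}-O(1/n).
\]
This exceeds $T_n(t)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Since $\PP(|g|\ge\frac74)>0.08$, \eqref{eq:Tlimit} shows that $t_n(\delta)>\frac74\sqrt n$ for all $\delta\le0.08$ once $n$ is large. Theorem~\ref{thm:main}(i) then gives the coverage. The lower bound on valid radii follows from Proposition~\ref{prop:sharp}(i), because $T_n(t_n(\delta)-1)>\delta$. The limit of $t_n(\delta)/\sqrt n$ follows from \eqref{eq:Tlimit} and the monotonicity of $T_n$.
\end{proof}

\end{document}
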